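# Completing a low-rank matrix from patches: optimal entrywise error for any number of patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data collected by several sources often take the form of noisy, overlapping submatrices of one low-rank matrix. How accurately can a given entry be recovered from such a patchwork? For additive matrices the answer is an effective resistance in the graph of observations. For matrices of rank $r$, sharp answers have been limited to special designs, and bounds for general patchworks deteriorate with the number of patches.

We determine the minimax error of every entry, for every fixed rank and every patchwork whose patches and overlaps are well conditioned. Under Gaussian noise of variance $\sigma^2$, the squared error is of order $\sigma^2$ times the effective resistance. No spectral gap is assumed. For patches of comparable size and bounded multiplicity, the only condition on the noise is, up to a logarithm, necessary for all entries to be estimable. Our estimator adds imaginary noise to the data and solves the least-squares equations over the complex numbers. It attains the Cramér–Rao bound with the sharp constant, whereas ordinary least squares misses even the rate.

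## 1 Introduction

Large data sets are often assembled from pieces. Hospitals record overlapping sets of medical codes [ZCL23], and successive recording sessions cover overlapping sets of neurons [BY14, ZCA24]. A common model posits a matrix $M^\star=U^\star V^{\star\top}\in\mathbb R^{n_1\times n_2}$ of rank $r$, of which one observes $K$ noisy patches

$$Y_k=M^\star[I_k,J_k]+\sigma Z_k,\qquad 1\le k\le K. \tag{1}$$

The row sets $I_k$ and column sets $J_k$ are deterministic. Most entries may lie in no patch and must be inferred through the overlaps.

For additive matrices $M^\star_{ij}=a_i+b_j$, Chen, Xi and Yu [CXY24] proved that the minimax squared error of an entry is proportional to the effective resistance between its row and its column. They also obtained optimal rates in rank one when the sampling is dense enough. This leaves open the entrywise minimax error in general rank, and for sparse patterns even in rank one. There are two obstacles.

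- **Errors travel far.** Patches determine the factors only up to $r\times r$ changes of basis, which do not commute. Sequential analyses lose a constant factor at each alignment. Spectral analyses need the noise to be small compared with a gap, which is of order $K^{-2}$ for a chain.
- **Biases do not cancel.** A small resistance reflects averaging over many routes. Each route has its own unknown factors, and estimating them creates a bias that averaging does not reduce.

**Our contributions.** Write $R_{ij}$ for the effective resistance between row $i$ and column $j$.

- *An entrywise guarantee.* We construct one estimator with mean squared error $O(\sigma^2R_{ij})$ at every entry (Theorem 1). The constant depends only on the rank and the conditioning. In rank one the result covers every connected pattern.
- *Matching lower bounds.* The rate is minimax optimal entry by entry, and the leading constant is locally optimal (Theorem 2).
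- *Failure of least squares.* On a simple pattern, least squares has error at least of order $\sigma^2$, while the optimal error is $O(\sigma^4)$ (Theorem 3).

These results are statistical. We assume that $\sigma$ is known, and we do not prove that the estimator can be computed in polynomial time.

### 1.1 Related work

**Completion from submatrices.** Bishop and Yu [BY14] and Zheng, Chang and Allen [ZCA24] align patches one after another, with error bounds that grow exponentially in $K$. The methods of [CCZ16, ZCL23] fill in a missing block from two overlapping pieces. Zheng and Tang [ZT24] give entrywise bounds and normal approximations along a chain of patches. Estimators attaining the Cramér–Rao bound are known for uniform random sampling [CFMY19] and for staggered designs [YW24].

**Arbitrary patterns.** Singer and Cucuringu [SC10] relate noiseless completion to rigidity theory. Király and Theran [KT13] derive entrywise variance formulas in rank one under multiplicative noise, where logarithms make the model linear. Effective resistance also appears in Cramér–Rao bounds for synchronization of rotations [BSAB14].

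**Techniques.** Removing Gaussian bias by imaginary noise goes back to work on measurement error [Ste89, NS02]. Controlling a random quadratic form by resistances is the method of Spielman and Srivastava [SS11]. In shared subspace estimation, Yang and Ma [YM25] use the fact that the variances of the individual blocks add up to the operator being inverted, which gives a square-root dependence on its gap. We combine a calculation of this kind with a discrete product rule, and no gap remains. The product-rule step and our uniqueness argument resemble div–curl estimates and gauge fixing in geometric analysis [Wen69, Uhl82].

**Notation.** Transposes and the pairing $\langle x,y\rangle=\sum_ex_ey_e$ involve no complex conjugation. Norms are the usual Hermitian ones: $|\cdot|$ on $\mathbb C^r$, $\|\cdot\|$ for longer vectors and for operators, and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $c,C>0$ depend only on $r$ and the constant $\kappa$ of Definition 1, and may change between occurrences.

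## 2 Background

### 2.1 Observation model

The entries of the matrices $Z_k$ in (1) are independent standard Gaussians, and $\sigma>0$. Form a bipartite multigraph whose vertices are the rows and columns, with one edge $e=(i,j)$ for each observation. Let $\Omega$ be the set of edges, $N=|\Omega|+1$, and $d_p$ the degree of vertex $p$. We assume the graph is connected. Let

$$w=\min_k\min\{|I_k|,|J_k|\}.$$

Every sampling pattern is a patchwork of $1\times1$ patches, with $w=1$.

The effective resistance between vertices $p\ne q$ is the smallest number $R_{pq}$ such that

$$|f_p-f_q|^2\le R_{pq}\sum_{(i,j)\in\Omega}|f_i-f_j|^2\quad\text{for all }f. \tag{2}$$

Summing over coordinates extends (2) to vector-valued $f$. The indicator of $p$ shows that $R_{pq}\ge1/d_p$. Put $R_{\max}=\max_{p\neq q}R_{pq}$.

We write $\theta=(U,V)$. Its value $\theta_p$ at a vertex is the corresponding row $u_i$ of $U$ or $v_j$ of $V$, and $\|\theta\|_\infty=\max_p|\theta_p|$. The data are $Y=M_\Omega(\theta^\star)+\sigma Z$, where

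$$M_\Omega(\theta)=(u_i^\top v_j)_{(i,j)\in\Omega}\quad\text{has derivative}\quad D_\theta x=(x_i^\top v_j+u_i^\top x_j)_{(i,j)\in\Omega}.$$

The Cramér–Rao bound for entry $(i,j)$ is $\sigma^2\Gamma_{ij}$, where

$$\Gamma_{ij}=\sup\{(x_i^\top v_j^\star+u_i^{\star\top}x_j)^2:\ x\text{ real},\ \|D_{\theta^\star}x\|\le1\}.$$

### 2.2 Identifiability and rigidity

Connectivity does not ensure identifiability when $r\ge2$: two patches sharing only one row cannot be aligned. We require that a perturbation which barely changes the observed entries be close to a slowly varying change of basis.

A *lift* $z=(A,\xi)$ assigns a matrix $A_p\in\mathbb C^{r\times r}$ and a vector $\xi_p\in\mathbb C^r$ to each vertex. It represents the perturbation

$$(T_\theta z)_i=A_i^\top u_i+\xi_i,\qquad (T_\theta z)_j=-A_jv_j+\xi_j,$$

and its energy is

$$\|z\|_E^2=\sum_{(i,j)\in\Omega}\|A_i-A_j\|_F^2+\sum_pd_p|\xi_p|^2.$$

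To first order, this perturbation changes entry $(i,j)$ by

$$\ell^{ij}_\theta(z)=u_i^\top(A_i-A_j)v_j+\xi_i^\top v_j+u_i^\top\xi_j. \tag{3}$$

**Definition 1 (rigidity).** Let $\kappa\ge1$. A real point $\theta$ is *$\kappa$-rigid* if

- $\|\theta\|_\infty\le1$, and $\max_i|u_i^\top y|\ge|y|/\kappa$ for all $y\in\mathbb R^r$;
- every real $x$ equals $T_\theta z$ for a real lift with $\|z\|_E\le\kappa\|D_\theta x\|$.

A *$\kappa$-rigid class* is a compact product set $\Theta=\mathcal U\times\mathcal V$ of $\kappa$-rigid points.

The second requirement is a discrete Korn inequality. It follows from conditions that involve only one or two patches at a time. For $\mu\in(0,1]$, let $\mathcal U_\mu$ consist of the real matrices $U$ with all $|u_i|\le1$ and

$$\sum_{i\in I_k}(u_iu_i^\top-\mu I)\succeq0,\qquad \sum_{i\in I_k\cap I_l}\frac{u_iu_i^\top-\mu I}{d_i}\succeq0\qquad\text{for all }k\text{ and all }l\ne k. \tag{4}$$

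Define $\mathcal V_\mu$ in the same way from the sets $J_k$. Thus each patch and each nonempty overlap sees all $r$ directions.

**Proposition 1.** *For every connected patchwork, $\Theta_\mu=\mathcal U_\mu\times\mathcal V_\mu$ is a $(\sqrt2/\mu)$-rigid class.*

The proof is in Appendix A. In rank one, (4) and its column version hold for every pattern as soon as all $u_i^2,v_j^2\ge\mu$.

### 2.3 Least squares with imaginary noise

If $Z,Z'$ are independent standard Gaussians, every positive power of $Z+\sqrt{-1}\,Z'$ has mean zero. Adding imaginary noise therefore removes the bias of any polynomial statistic. We apply this idea to the normal equations of least squares. Over $\mathbb C$ these equations have many solutions and there is no objective to minimize, so we need a rule for selecting one.

A *scalar lift* $\alpha=(a,a^0)$ assigns $a_p\in\mathbb C^r$ and $a_p^0\in\mathbb C$ to each vertex. Set

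$$\alpha[\theta]_p=a_p^\top\theta_p+a^0_p,\qquad \|\alpha\|_E^2=\sum_{(i,j)\in\Omega}|a_i-a_j|^2+\sum_pd_p|a^0_p|^2.$$

For a point $\theta$ with residual $\rho\in\mathbb C^\Omega$, define the bilinear form

$$\Phi(\alpha,\beta)=\sum_{e=(i,j)\in\Omega}\rho_e\,\alpha[\theta]_i\,\beta[\theta]_j.$$

Fix $\varepsilon=1/(100\kappa)$ and $\eta=1/(100\kappa^2)$.

> **Algorithm 1: least squares with imaginary noise.**
>
> Input: $Y$, $\sigma$, and a $\kappa$-rigid class $\Theta$.
>
> 1. Draw $Z'\sim\mathcal N(0,I_\Omega)$ and set $Y^{\mathbb C}=Y+\sqrt{-1}\,\sigma Z'$.
> 2. Call a complex point $\theta$, with residual $\rho=Y^{\mathbb C}-M_\Omega(\theta)$, *admissible* if
>    - (a) $\|\theta-\theta^\circ\|_\infty\le\varepsilon$ for some $\theta^\circ\in\Theta$;
>    - (b) $\langle\rho,D_\theta x\rangle=0$ for all $x$;
>    - (c) $|\Phi(\alpha,\beta)|\le\eta\|\alpha\|_E\|\beta\|_E$ for all $\alpha,\beta$.
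> 3. Output $\widehat M=\operatorname{Re}(UV^\top)$ for any admissible $(U,V)$. Output $0$ if there is none.

Given (b), condition (c) is checked by one singular value computation. We will show that all admissible points have the same product $UV^\top$.

## 3 Performance guarantees

The relevant measure of noise is

$$\delta=\sigma\sqrt{(R_{\max}+1/w)\log N}.$$

The following theorem is proved in Appendix B.

**Theorem 1.** *Let $\Theta$ be a $\kappa$-rigid class and $\theta^\star\in\Theta$. Suppose $\delta\le c$ for a sufficiently small constant $c$.*

*(a) With probability at least $1-N^{-10}$, simultaneously for all rows $i$ and columns $j$,*
$$|\widehat M_{ij}-M^\star_{ij}|\le C\sigma\sqrt{R_{ij}\log N}.$$

*(b) For every $(i,j)$ we have $\widehat M_{ij}-M^\star_{ij}=G_{ij}+\Delta_{ij}$, where*
$$G_{ij}\sim\mathcal N(0,\sigma^2\Gamma_{ij}),\qquad \mathbb E\Delta_{ij}^2\le C\delta^2\sigma^2R_{ij},$$
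*and*
$$|u_i^\star|^2|v_j^\star|^2R_{ij}\le\Gamma_{ij}\le9\kappa^2R_{ij}. \tag{5}$$

*In particular, $\mathbb E(\widehat M_{ij}-M_{ij}^\star)^2\le C\sigma^2R_{ij}$.*

**No error floor.** The remainder in (b) scales with the resistance of the entry itself. A well-connected entry is estimated at its own rate even if $R_{ij}$ is far smaller than $R_{\max}$.

**How many patches are allowed?** Consider $m\times m$ patches with disjoint column sets. Suppose each row lies in at most two patches and each nonempty overlap has order $m$ rows. Let $\mathcal G$ be the graph whose edges join overlapping patches. For $i\in I_k$ and $j\in J_l$,

$$R_{ij}\asymp\frac1m+\frac{R^{\mathcal G}_{kl}}{m^2}.$$

For the upper bound, spread the electrical flow of $\mathcal G$ evenly over the patches. For the lower bound, use $R_{ij}\ge1/d_j$ and the test function that gives each vertex the potential of a patch containing it.

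Now take $\sigma$ and $\mu$ constant. On a chain, Theorem 1 allows $K$ of order $m^2/\log m$, and Theorem 2 below rules out consistency at the far entries once $K\gtrsim m^2$. On a square grid of patches the resistance is $O(\log K)$, so $K$ may be exponential in $m$. In both examples the spectral gap of $\mathcal G$ vanishes polynomially in $K$.

## 4 Minimax lower bounds

Our lower bounds hold in a small neighborhood of a given point. For $h\in(0,1]$, let

$$\mathfrak M_{ij}(h)=\inf_{\widetilde M}\ \sup_{\theta\text{ real},\ \|\theta-\theta^\star\|_\infty\le h}\big(\mathbb E_\theta(\widetilde M_{ij}-u_i^\top v_j)^2\big)^{1/2}.$$

**Theorem 2.** *Let $\theta^\star$ be real with $\|\theta^\star\|_\infty\le1$.*

*(a) If $h\le\frac12\min\{|u_i^\star|,|v_j^\star|\}$, then for an absolute constant $c_0>0$,*
$$\mathfrak M_{ij}(h)\ge c_0|u_i^\star||v_j^\star|\min\{\sigma\sqrt{R_{ij}},\,h\}.$$

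*(b) If $\theta^\star$ is $\kappa$-rigid, then*
$$\mathfrak M_{ij}(h)\ge\sigma\sqrt{\Gamma_{ij}}-C\Big(h+\frac{\sigma\sqrt{R_{\max}}}h\Big)\sigma\sqrt{R_{ij}}.$$

The proof is in Appendix C. To compare with Theorem 1, take any $\theta^\star\in\Theta_{4\mu}$ whose row norms lie between a positive constant and $1/2$. Its $h$-neighborhood lies in $\Theta_\mu$ whenever $h\le\sqrt\mu$. Three conclusions follow.

- **The rate is optimal.** When $\delta\le c$, the minimax mean squared error over $\Theta_\mu$ is of order $\sigma^2R_{ij}$ for every entry.
- **The constant is optimal.** As $\delta\to0$, both $\mathfrak M_{ij}(\sqrt\delta)$ and the root mean squared error of Algorithm 1 at $\theta^\star$ equal $(1+o(1))\sigma\sqrt{\Gamma_{ij}}$.
- **The noise condition is nearly necessary.** The largest resistance between a row and a column is at least $R_{\max}/2$. By (a), estimating all entries consistently requires $\sigma^2R_{\max}\to0$. If the patches have comparable side lengths and each vertex lies in boundedly many of them, then $1/w\lesssim R_{\max}$. Our condition then differs from the necessary one only by $\log N$.

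## 5 A lower bound for ordinary least squares

The imaginary noise cannot simply be omitted. Index rows and columns by $0,1,\dots,K$, and let $M^\star$ be the all-ones matrix. Observe the entries $(0,k)$, $(k,k)$ and $(k,0)$ for $1\le k\le K$. Row $0$ and column $0$ are joined by $K$ disjoint paths of length three, so $R_{00}=3/K$ and $R_{\max}\le3$.

**Theorem 3.** *Let $K=\lceil\sigma^{-6}\rceil$ and $\sigma\to0$. Algorithm 1 with the class $\Theta_{1/4}$ estimates $M^\star_{00}$ with root mean squared error $O(\sigma^4)$. With probability tending to one, every real rank-one minimizer of $\|Y-M_\Omega(\theta)\|^2$ has error at least $\sigma^2/6$ at this entry.*

The proof is in Appendix D. Each path gives a noisy point near a curved surface determined by $M^\star_{00}$. Curvature places such points slightly to one side of the surface on average, and it is the same side for every path. This is an incidental-parameter bias [NS48] of a kind familiar in nonlinear errors-in-variables models [AF88].

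## 6 Discussion

Effective resistance governs the entrywise error of patchwork completion in every fixed rank, without a spectral gap. The main remaining question is computational: can an admissible point be found in polynomial time under the assumptions of Theorem 1? It would also be useful to handle noise whose law is unknown, and to find the optimal dependence on the rank and the conditioning.

## A Proof of Proposition 1

The first condition in (4) gives $\max_i|u_i^\top y|\ge\sqrt\mu|y|$. It remains to lift a real perturbation $x$.

**Within a patch.** Choose $A^{(k)}$ to minimize $\sum_{i\in I_k}|x_i-A^{(k)\top}u_i|^2$. Put

$$\xi_{ik}=x_i-A^{(k)\top}u_i,\qquad \xi_{jk}=x_j+A^{(k)}v_j.$$

On patch $k$, $D_\theta x$ is the sum of the matrices $(\xi_{ik}^\top v_j)$ and $(u_i^\top\xi_{jk})$. They are orthogonal because $\sum_{i\in I_k}u_i\xi_{ik}^\top=0$. Hence (4) gives

$$\sum_k\Big(|J_k|\sum_{i\in I_k}|\xi_{ik}|^2+|I_k|\sum_{j\in J_k}|\xi_{jk}|^2\Big)\le\frac{\|D_\theta x\|^2}\mu. \tag{6}$$

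**Across patches.** For a row $i$, let $A_i$ and $\xi_i$ be the averages of $A^{(k)}$ and $\xi_{ik}$ over the patches containing $i$, with weights $|J_k|/d_i$. Treat columns likewise. Then $T_\theta(A,\xi)=x$, and

$$\sum_{k:\,i\in I_k}|J_k||\xi_{ik}|^2=d_i|\xi_i|^2+\sum_{k:\,i\in I_k}|J_k|\,|(A^{(k)}-A_i)^\top u_i|^2. \tag{7}$$

Write the last sum as a sum over pairs, and add over $i$. By (4), the result satisfies

$$\sum_{k<l}|J_k||J_l|\sum_{i\in I_k\cap I_l}\frac{|(A^{(k)}-A^{(l)})^\top u_i|^2}{d_i}\ \ge\ \mu\sum_k|J_k|\sum_{i\in I_k}\|A^{(k)}-A_i\|_F^2. \tag{8}$$

The same holds for columns. On patch $k$ we have $\|A_i-A_j\|_F^2\le2\|A_i-A^{(k)}\|_F^2+2\|A_j-A^{(k)}\|_F^2$. Combining this with (6)–(8) gives $\|(A,\xi)\|_E^2\le2\mu^{-2}\|D_\theta x\|^2$. ∎

## B Proof of Theorem 1

We turn on the noise gradually and follow a solution of the normal equations that starts at $\theta^\star$. Because of the imaginary part of the noise, this solution is a martingale. We show that it ends at an admissible point with high probability. Uniqueness then identifies its product with the one used by Algorithm 1.

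Write $L_\theta=D_\theta T_\theta$, whose entries are given by (3). For $\|\theta\|_\infty,\|\theta'\|_\infty\le2$, Cauchy–Schwarz and (2) give

$$\|L_\theta z\|\le5\|z\|_E,\qquad\|(L_\theta-L_{\theta'})z\|\le5\|\theta-\theta'\|_\infty\|z\|_E, \tag{9}$$

$$|\ell^{ij}_\theta(z)|\le8\sqrt{R_{ij}}\|z\|_E,\qquad|(\ell^{ij}_\theta-\ell^{ij}_{\theta'})(z)|\le6\|\theta-\theta'\|_\infty\sqrt{R_{ij}}\|z\|_E. \tag{10}$$

Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis. A lift $z=(A,\xi)$ yields scalar lifts

$$\alpha_s(z)=(A\mathbf e_s,\ \xi^\top\mathbf e_s),\qquad\beta_s(z)=(-A^\top\mathbf e_s,\ \xi^\top\mathbf e_s).$$

Coordinate $s$ of $T_\theta z$ equals $\alpha_s(z)[\theta]$ on rows and $\beta_s(z)[\theta]$ on columns. Both $\sum_s\|\alpha_s(z)\|_E^2$ and $\sum_s\|\beta_s(z)\|_E^2$ equal $\|z\|_E^2$.

Fix a vertex $o$. Call a lift *rooted* if $A_o=0$, and a scalar lift rooted if $a_o=0$. On rooted lifts, $\|\cdot\|_E$ is a Hilbert norm.

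The first lemma extends rigidity to nearby complex points.

**Lemma 1.** *Let $\theta^\circ$ be $\kappa$-rigid and $\nu=\operatorname{rank}D_{\theta^\circ}$. There is a linear map $S$ with real coefficients from $\mathbb C^\nu$ to rooted lifts, with $\|S\|\le\kappa$, such that $F_\theta=L_\theta S$ has the following properties. The columns of $F_{\theta^\circ}$ are real and orthonormal. Whenever $\|\theta-\theta^\circ\|_\infty\le\varepsilon$:*

1. *$\|F_\theta-F_{\theta^\circ}\|\le5\kappa\|\theta-\theta^\circ\|_\infty\le1/20$;*
2. *$F_\theta$ and $D_\theta$ have the same range;*
3. *every complex $x$ equals $T_\theta z$ for a lift with $\|z\|_E\le2\kappa\|D_\theta x\|$, and $z$ can be taken to be $Sy+(A,0)$ with $A$ constant.*

**Lemma 2.** *For any data $Y^{\mathbb C}$, all admissible points have the same product $UV^\top$.*

**The path.** Take $S$ and $F=F_\theta$ from Lemma 1 with $\theta^\circ=\theta^\star$. Let $B,B'$ be independent standard Brownian motions in $\mathbb R^\Omega$ with $B_1=Z$ and $B'_1=Z'$. Put

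$$W_t=\sigma(B_t+\sqrt{-1}\,B'_t),\qquad\rho_t=M_\Omega(\theta^\star)+W_t-M_\Omega(\theta_t).$$

Let $\partial F[x]$ denote the derivative of $F_\theta$ in direction $x$. Define the $\nu\times\nu$ matrix $H$ by

$$Hy=F^\top Fy-(\partial F[T_\theta Sy])^\top\rho.$$

Let $\theta_t$ be the maximal solution of

$$d\theta=T_\theta\,dz,\qquad dz=SH^{-1}F^\top dW,\qquad\theta_0=\theta^\star. \tag{11}$$

The coefficients are smooth wherever $H$ is invertible, and $H=I$ at time zero.

The complex-bilinear covariations of $W$ vanish, since $[W_e,W_e]_t=\sigma^2(t-t)=0$. The same is then true of the pair $(\theta,W)$. Consequently, **Itô's formula for a polynomial in $(\theta,W)$ has no second-order term.**

**Monitored quantities.** Cut each patch into blocks $Q=I\times J$ whose side lengths lie in $[w,2w)$. Let $\rho_Q$ be the restriction of $\rho$ to $Q$. Let $\mathcal H$ be the space of rooted scalar lifts, and regard $\Phi$ as a matrix in an orthonormal basis $\mathcal B$ of $\mathcal H$. We monitor

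$$\theta_p-\theta_p^\star,\qquad\frac{\rho_Q}w,\qquad\frac1w\sum_{j\in J}(\rho_Q)_{ij}v_j,\qquad\frac1w\sum_{i\in I}(\rho_Q)_{ij}u_i,\qquad\Phi, \tag{12}$$

over all vertices, all blocks, and all rows and columns of blocks. These are polynomials in $(\theta,W)$ that vanish at time zero. There are at most $CN$ of them, and each has at most $CN$ rows and columns. Let $\Lambda_t$ be the largest of their norms, and let $\tau$ be the first time that $\Lambda_t=\eta$.

Say that a scalar process with $dX=\langle f,dW\rangle$ has *rate* $\|f\|^2$. The rate of a vector is the sum of the rates of its coordinates. A matrix $X$ has rate at most $v$ if $Xy$ and $X^\top y'$ have rate at most $v$ for all unit vectors $y,y'$. Put $\bar R=R_{\max}+1/w$.

**Lemma 3.** *The solution of (11) exists up to time $\tau$. Until then it satisfies condition (b) with residual $\rho_t$, and $\|H-I\|\le\min\{1/4,C\Lambda_t\}$.*

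**Lemma 4.** *Until time $\tau$, every process in (12) has rate at most $C\bar R$.*

We also use matrix martingale concentration (see [BGM18]). If an $m_1\times m_2$ stochastic integral $X$ against $W$ starts at zero and has rate at most $v$, then

$$\mathbb P\Big(\sup_{t\le1}\|X_t\|\ge x\Big)\le(m_1+m_2)\exp\Big(-\frac{x^2}{4\sigma^2v}\Big). \tag{13}$$

To verify this form, let $\mathcal X$ be the Hermitian dilation of $X$. The second derivative of $\operatorname{tr}e^{\mathcal X}$ in a Hermitian direction $P$ is at most $\operatorname{tr}(e^{\mathcal X}P^2)$. Hence $e^{-\lambda^2\sigma^2vt}\operatorname{tr}e^{\lambda\mathcal X_t}$ is a supermartingale. The maximal inequality with $\lambda=x/(2\sigma^2v)$ gives (13).

**The endpoint is admissible.** Lemma 4, (13) and a union bound give

$$\mathbb P\Big(\sup_{t\le1\wedge\tau}\Lambda_t\ge x\Big)\le CN^2\exp\Big(-\frac{cx^2}{\sigma^2\bar R}\Big).$$

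For small enough $\delta$, it follows that

$$\mathbb E\sup_{t\le1\wedge\tau}\Lambda_t^2\le C\delta^2,\qquad\mathbb P(\tau\le1)\le CN^{2-c/\delta^2}\le\delta^4N^{-11}. \tag{14}$$

Under (b), $\Phi(\alpha,\beta)$ is unchanged when a constant vector is added to the first component of either argument. Thus $\|\Phi\|\le\eta$ implies (c). Since $\eta\le\varepsilon$, the point $\theta_1$ is admissible on $\{\tau>1\}$. On this event, Lemma 2 gives $\widehat M_{ij}=\operatorname{Re}(u_i^\top v_j)$, evaluated at time one.

**Part (a).** We have $d(u_i^\top v_j)=\ell^{ij}_\theta(SH^{-1}F^\top dW)$. By (10) and Lemma 3, this process has rate at most $CR_{ij}$ until $\tau$. Apply (13) to the stopped process, take a union bound over at most $N^2$ entries, and use (14).

**Part (b).** Define

$$G_{ij}=\operatorname{Re}\,\ell^{ij}_{\theta^\star}(SF_{\theta^\star}^\top W_1)=\sigma\,\ell^{ij}_{\theta^\star}(SF_{\theta^\star}^\top Z).$$

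Its variance is $\sigma^2\|\ell^{ij}_{\theta^\star}S\|^2$. This equals $\sigma^2\Gamma_{ij}$ by Lemma 1, because constant lifts $(A,0)$ change no entry.

By (10) and Lemmas 1 and 3, the process

$$u_i^\top v_j-M_{ij}^\star-\ell^{ij}_{\theta^\star}(SF_{\theta^\star}^\top W_t)$$

has rate at most $CR_{ij}\Lambda_t^2$ until $\tau$. Itô's isometry and (14) give $\mathbb E[\Delta_{ij}^2\mathbf 1_{\tau>1}]\le C\delta^2\sigma^2R_{ij}$.

For the complementary event, note that $|\widehat M_{ij}|\le4$ always. Therefore

$$\mathbb E[\Delta_{ij}^2\mathbf 1_{\tau\le1}]\le C\,\mathbb P(\tau\le1)+C\sigma^2\Gamma_{ij}\sqrt{\mathbb P(\tau\le1)}\le C\delta^2\sigma^2R_{ij}.$$

The last step uses (5), (14), $R_{ij}\ge1/N$ and $\bar R\le N$.

It remains to prove (5). Since $\|\theta^\star\|_\infty\le1$, (2) and (3) give $|\ell^{ij}_{\theta^\star}(z)|\le3\sqrt{R_{ij}}\|z\|_E$. Rigidity then gives the upper bound. For the lower bound we may assume $u_i^\star,v_j^\star\ne0$. Let $\varphi$ be the harmonic potential with $\varphi_i=1$ and $\varphi_j=0$. It takes values in $[0,1]$ and has energy $1/R_{ij}$. The lift

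$$z^{ij}=\Big(\varphi\,\frac{u_i^\star v_j^{\star\top}}{|u_i^\star||v_j^\star|},\ 0\Big) \tag{15}$$

satisfies $\|L_{\theta^\star}z^{ij}\|^2\le1/R_{ij}$ and $\ell^{ij}_{\theta^\star}(z^{ij})=|u_i^\star||v_j^\star|$. ∎

### B.1 Proof of Lemma 1

Subtracting a constant from $A$ changes neither $L_\theta z$ nor $\|z\|_E$. By rigidity, $L_{\theta^\circ}$ therefore maps rooted lifts onto the range of $D_{\theta^\circ}$, and its pseudoinverse has norm at most $\kappa$. Let $S$ be this pseudoinverse composed with a real orthonormal basis of the range. Property 1 follows from (9).

If $D_{\theta^\circ}x=0$, then $x$ has a lift of zero energy, which is $(A,0)$ with $A$ constant. Hence $\nu\ge(n_1+n_2)r-r^2$.

Now let $\|\theta-\theta^\circ\|_\infty\le\varepsilon$. For complex $y\ne0$,

$$\max_i|u_i^\top y|\ge\Big(\frac1{\sqrt2\kappa}-\varepsilon\Big)|y|>0,$$

so $U$ has full column rank. The perturbations $T_\theta(A,0)$ with $A$ constant thus form an $r^2$-dimensional subspace of $\ker D_\theta$. On the other hand, $F_\theta=D_\theta T_\theta S$ has rank $\nu$ by property 1. Counting dimensions shows that this subspace is the whole kernel and that property 2 holds.

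Finally, given $x$, write $D_\theta x=F_\theta y$. Then $\|y\|\le2\|D_\theta x\|$ and $x-T_\theta Sy\in\ker D_\theta$. This gives property 3. ∎

### B.2 Proof of Lemma 2

Let $\theta=(U,V)$ and $\theta'=(U',V')$ be admissible, with residuals $\rho,\rho'$ and forms $\Phi,\Phi'$. Put

$$\Delta=M_\Omega(\theta')-M_\Omega(\theta)=\rho-\rho'.$$

Because $\Theta$ is a product, the mixed points $\vartheta=(U,V')$ and $\vartheta'=(U',V)$ also lie within $\varepsilon$ of $\Theta$. At these points we have the exact identities

$$\Delta=D_\vartheta(U',-V)=D_{\vartheta'}(-U,V').$$

Lemma 1 provides lifts $z,z'$ with

$$T_\vartheta z=(U',-V),\qquad T_{\vartheta'}z'=(-U,V'),\qquad\|z\|_E,\|z'\|_E\le2\kappa\|\Delta\|.$$

Let $\bar z$ be the complex conjugate of $z$, and put $x=T_\vartheta\bar z$. Then $(L_\vartheta\bar z)_e=x_i^\top v'_j+u_i^\top x_j$. By (b), the second term pairs to zero with $\rho$, and the first pairs to zero with $\rho'$. Hence

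$$\langle\rho,L_\vartheta\bar z\rangle=\sum_s\Phi\big(\alpha_s(\bar z),\beta_s(z')\big),\qquad\langle\rho',L_\vartheta\bar z\rangle=-\sum_s\Phi'\big(\alpha_s(z'),\beta_s(\bar z)\big).$$

Condition (c) now gives $|\langle\Delta,L_\vartheta\bar z\rangle|\le8\eta\kappa^2\|\Delta\|^2$.

Also, $\bar\Delta=L_{\bar\vartheta}\bar z$ and $\|\vartheta-\bar\vartheta\|_\infty\le2\varepsilon$. By (9), $\|L_\vartheta\bar z-\bar\Delta\|\le20\varepsilon\kappa\|\Delta\|$. Together,

$$\|\Delta\|^2=\langle\Delta,\bar\Delta\rangle\le(0.08+0.2)\|\Delta\|^2.$$

Thus $\Delta=0$, and $z=(A,0)$ with $A$ constant. This means $U'=UA$ and $V=V'A^\top$, so $U'V'^\top=UV^\top$. ∎

### B.3 Proof of Lemma 3

Write $dy=H^{-1}F^\top dW$. Then $d\rho=dW-F\,dy$, and the definition of $H$ gives

$$d(F^\top\rho)=F^\top dW-H\,dy=0.$$

Thus $F^\top\rho=0$ as long as the solution exists. Until $\tau$, property 2 of Lemma 1 turns this into condition (b).

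Take $z=Sy$ and $z'=Sy'=(A',\xi')$, and put $x=T_\theta z$. The product rule gives

$$\partial F[x]y'=D_x(T_\theta z')+D_\theta T_x(A',0).$$

The last term pairs to zero with $\rho$. Therefore

$$\langle\rho,\partial F[x]y'\rangle=\sum_s\Big[\Phi\big(\alpha_s(z'),\beta_s(z)\big)+\Phi\big(\alpha_s(z),\beta_s(z')\big)\Big],$$

which has modulus at most $2\kappa^2\|\Phi\|\|y\|\|y'\|$. Together with Lemma 1, this yields

$$\|H-I\|\le11\kappa\|\theta-\theta^\star\|_\infty+2\kappa^2\|\Phi\|\le\min\{1/4,C\Lambda_t\}.$$

Until $\tau$, the pair $(\theta,\rho)$ thus stays in a compact set on which $H$ is invertible. The solution cannot cease to exist earlier. ∎

### B.4 Proof of Lemma 4

Abbreviate $\beta[\theta]_p$ to $\beta_p$. For a linear functional $\lambda$ on $\mathcal H$, we have $\|\lambda\|^2=\sum_{\beta\in\mathcal B}|\lambda(\beta)|^2$. Hence (2) gives, with $\beta=(b,b^0)$ and any $y\in\mathbb C^r$,

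$$\sum_{\beta\in\mathcal B}|y^\top b_p|^2\le\bar R|y|^2,\qquad\sum_{\beta\in\mathcal B}|\beta_p|^2\le9\bar R. \tag{16}$$

By Lemma 3, the maps $dW\mapsto d\rho$ and $dW\mapsto dz$ have norm at most $C$. This gives two rules.

- **Rule 1.** A term $\langle f,d\rho\rangle$ has rate at most $C\|f\|^2$.
- **Rule 2.** A term $\lambda(d\theta_{\cdot s})$ that is linear in coordinate $s$ of the row increments, or of the column increments, has rate at most $C\sum_{\gamma\in\mathcal B}|\lambda(\gamma[\theta])|^2$.

For a function $f$ on the vertices and a block $I\times J$, let $\tilde f$ be $f$ minus its mean over $I$. Then

$$\sum_{i\in I,\,j\in J}|f_i-f_j|^2=|J|\sum_{i\in I}|\tilde f_i|^2+|I|\sum_{j\in J}|\tilde f_j|^2\ge w\sum_{p\in I\cup J}|\tilde f_p|^2. \tag{17}$$

**Step 1: the local processes.** By Rule 2 and (16), $\theta_p$ has rate at most $C\bar R$. By Rule 1, $\rho_Q/w$ has rate at most $C/w$.

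Next, take a unit $\beta\in\mathcal H$ and a block $Q=I\times J$. Write

$$\beta_j=b_Q^\top v_j+(\tilde b_j^\top v_j+b^0_j),$$

where $b_Q$ is the mean of $b$ over $I$. We have $|b_Q|\le\sqrt{\bar R}$ by (2). By (17) and $d_j\ge w$, the bracket has Euclidean norm at most $C/\sqrt w$ over $j\in J$. All quantities in (12) have norm at most one, so for $i\in I$,

$$\Big|\sum_{j\in J}(\rho_Q)_{ij}\beta_j\Big|\le w\sqrt{\bar R}+C\sqrt w\le Cw\sqrt{\bar R}. \tag{18}$$

Rules 1 and 2 now bound the rate of the third process in (12) by $C/w+C\bar R$. The fourth is symmetric.

**Step 2: a product inequality.** For a scalar function $f$ and $\gamma=(g,g^0)\in\mathcal H$, let $f\gamma=(fg,fg^0)\in\mathcal H$. Write $b_{\cdot s}$ for coordinate $s$ of $b$. We claim that every linear functional $\lambda$ on $\mathcal H$ satisfies

$$\sum_{\beta,\gamma\in\mathcal B}|\lambda(b_{\cdot s}\gamma)|^2\le4\bar R\|\lambda\|^2. \tag{19}$$

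Represent $\lambda(\gamma)=\sum_e\omega_e^\top(g_i-g_j)+\sum_p\sqrt{d_p}\,\omega_pg^0_p$, with $\sum_e|\omega_e|^2+\sum_p|\omega_p|^2=\|\lambda\|^2$. With $f=b_{\cdot s}$, the product rule gives

$$\lambda(f\gamma)=\Big[\sum_ef_i\,\omega_e^\top(g_i-g_j)+\sum_pf_p\sqrt{d_p}\,\omega_pg^0_p\Big]+\sum_e(f_i-f_j)\,\omega_e^\top g_j.$$

Sum the squared modulus of the bracket over $\gamma$ first. The result is at most $\sum_e|f_i|^2|\omega_e|^2+\sum_p|f_p|^2|\omega_p|^2$. By (16), its sum over $\beta$ is at most $\bar R\|\lambda\|^2$.

Sum the squared modulus of the last term over $\beta$ first. The result is at most $\sum_e|\omega_e^\top g_j|^2$. By (16), its sum over $\gamma$ is also at most $\bar R\|\lambda\|^2$. This proves (19).

**Step 3: the process $\Phi$.** Fix a unit $\alpha=(a,a^0)\in\mathcal H$. We bound the total rate of $(\Phi(\alpha,\beta))_{\beta\in\mathcal B}$. The other side follows by exchanging rows and columns. Define

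$$n_e(\alpha)=(a_i-a_j)^\top u_i+a^0_i=\alpha_i-a_j^\top u_i,$$

so that $\sum_e|n_e(\alpha)|^2\le C$. Condition (b) gives $\sum_e\rho_eu_i^\top(a_j\beta_j)=0$. Hence, at all times up to $\tau$ and for all scalar lifts,

$$\Phi(\alpha,\beta)=\sum_e\rho_e\,n_e(\alpha)\,\beta_j. \tag{20}$$

Differentiating (20),

$$d\Phi(\alpha,\beta)=\sum_ed\rho_e\,n_e(\alpha)\beta_j+\sum_e\rho_e\,n_e(\alpha)\,b_j^\top dv_j+\sum_e\rho_e\,(a_i-a_j)^\top du_i\,\beta_j.$$

By Rule 1 and (16), the first term has total rate at most $C\bar R$.

For the second term, apply Rule 2 to each coordinate $s$. Replacing coordinate $s$ of $dv_j$ by $\gamma_j$ produces $\Phi(\alpha,b_{\cdot s}\gamma)$, by (20). Since $\|\Phi\|\le1$, (19) bounds the total rate by $C\bar R$.

For the third term, put $f=a_{\cdot s}$ and replace coordinate $s$ of $du_i$ by $\gamma_i=g_j^\top u_i+n_e(\gamma)$. By (20), the result is

$$\sum_{s'=1}^r\Phi\big((f\mathbf e_{s'},0),\ g_{\cdot s'}\beta\big)+\Psi(\gamma,\beta),\qquad\Psi(\gamma,\beta)=\sum_e\rho_e(f_i-f_j)\,n_e(\gamma)\,\beta_j.$$

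Inequality (19), with $\beta$ and $\gamma$ interchanged, handles the sum over $s'$. It remains to prove

$$\sum_{\beta,\gamma\in\mathcal B}|\Psi(\gamma,\beta)|^2\le C\bar R. \tag{21}$$

**Step 4: proof of (21).** On each block, write $f_i-f_j=\tilde f_i-\tilde f_j$ and $n_e(\gamma)=q_i-u_i^\top\tilde g_j$, where $q_i=\tilde g_i^\top u_i+g^0_i$. Row $i$ lies in at most $d_i/w$ blocks. Together with (17), this gives

$$\sum_Q\Big(\sum_{i\in I}|q_i|^2+\sum_{j\in J}|\tilde g_j|^2\Big)\le\frac Cw\|\gamma\|_E^2.$$

Apply Cauchy–Schwarz in the variables $q_i$ and $\tilde g_j$. With inner sums taken inside the block $Q$, and $\rho$ standing for $\rho_Q$,

$$\begin{aligned}\sum_{\gamma\in\mathcal B}|\Psi(\gamma,\beta)|^2\le\frac Cw\sum_Q\Big[&\sum_i|\tilde f_i|^2\Big|\sum_j\rho_{ij}\beta_j\Big|^2+\sum_i\Big|\sum_j\rho_{ij}\tilde f_j\beta_j\Big|^2\\&+\sum_j|\beta_j|^2\Big|\sum_i\rho_{ij}u_i\tilde f_i\Big|^2+\sum_j|\beta_j|^2|\tilde f_j|^2\Big|\sum_i\rho_{ij}u_i\Big|^2\Big].\end{aligned}$$

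Now sum over $\beta\in\mathcal B$. For the first term use (18). For the second and third use $\|\rho_Q\|\le w$ and (16). For the fourth use $|\sum_i\rho_{ij}u_i|\le w$ and (16). Each term is then at most $Cw^2\bar R\sum_{p\in I\cup J}|\tilde f_p|^2$.

Finally, (17) gives $\sum_Q\sum_{p\in I\cup J}|\tilde f_p|^2\le1/w$, which proves (21). ∎

## C Proof of Theorem 2

Given a real lift $z$, let $\theta(t)$ solve $\dot\theta=T_\theta z$ with $\theta(0)=\theta^\star$. Along this curve, the Fisher information is $\|L_{\theta(t)}z\|^2/\sigma^2$ and the target entry has derivative $\ell^{ij}_{\theta(t)}(z)$.

Suppose the curve stays within $h$ of $\theta^\star$ for $|t|\le t_0$. The prior density $t_0^{-1}\cos^2(\pi t/2t_0)$ on this interval has Fisher information $\pi^2/t_0^2$. The van Trees inequality [GL95] therefore gives

$$\mathfrak M_{ij}(h)\ge\frac{\sigma\,\inf_{|t|\le t_0}\ell^{ij}_{\theta(t)}(z)}{\sup_{|t|\le t_0}\|L_{\theta(t)}z\|+\pi\sigma/t_0}. \tag{22}$$

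**Part (a).** Use the lift (15). While $\|\theta\|_\infty\le2$ we have $\|T_\theta z\|_\infty\le2$, so we may take $t_0=h/2$. On this interval,

$$\ell^{ij}_{\theta(t)}(z)\ge(|u_i^\star|-h)(|v_j^\star|-h)\ge\tfrac14|u_i^\star||v_j^\star|,\qquad\|L_{\theta(t)}z\|\le5/\sqrt{R_{ij}}.$$

Substituting in (22) proves (a).

**Part (b).** By Lemma 1, there is a real rooted lift with

$$\|z\|_E\le\kappa,\qquad\|L_{\theta^\star}z\|=1,\qquad\ell^{ij}_{\theta^\star}(z)=\sqrt{\Gamma_{ij}}.$$

By (2), $\|T_\theta z\|_\infty\le3\kappa\sqrt{R_{\max}}$ while $\|\theta\|_\infty\le2$. We may therefore take $t_0=h/(3\kappa\sqrt{R_{\max}})$. Then (9), (10) and (22) give

$$\mathfrak M_{ij}(h)\ge\frac{\sigma\big(\sqrt{\Gamma_{ij}}-6\kappa h\sqrt{R_{ij}}\big)_+}{1+5\kappa h+3\pi\kappa\sigma\sqrt{R_{\max}}/h}.$$

The claim follows from $\Gamma_{ij}\le9\kappa^2R_{ij}$. ∎

For the comparison of constants in Section 4, we also need $\Gamma_{ij}$ to vary little over the neighborhood. By Lemma 1, its square root at a real point $\theta$ within $h\le\varepsilon$ of $\theta^\star$ equals $\sup_{y\neq0}|\ell^{ij}_\theta(Sy)|/\|F_\theta y\|$. By (9) and (10), this differs from its value at $\theta^\star$ by at most $Ch\sqrt{R_{ij}}$.

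## D Proof of Theorem 3

Here $w=1$ and $\delta\le2\sigma\sqrt{\log(3K+1)}\to0$. Proposition 1 and Theorem 1 give Algorithm 1 an error of $O(\sigma/\sqrt K)=O(\sigma^4)$.

**The profiled objective.** The triples $y^{(k)}=(Y_{0k},Y_{kk},Y_{k0})$ are independent with law $\mathcal N(\mathbf 1,\sigma^2I_3)$. Fix $u_0v_0=\lambda\ne0$. As $(u_k,v_k)$ varies, the fitted triple ranges over the surface

$$\mathcal S_\lambda=\{y:\ y_1y_3-\lambda y_2=0\}.$$

After minimizing over the other parameters and dividing by $K$, the objective is

$$\mathcal L(\lambda)=\frac1K\sum_k\operatorname{dist}^2(y^{(k)},\mathcal S_\lambda).$$

The surfaces contain the origin and differ by a rescaling of $y_2$. Hence $\operatorname{dist}^2(y,\mathcal S_\lambda)$ is Lipschitz in $\lambda\in[1/2,2]$, and its derivative $\psi(y,\lambda)$ is bounded by $C|y|^2$.

**Its mean slope.** Near $(y,\lambda)=(\mathbf 1,1)$, the signed distance $s$ to $\mathcal S_\lambda$ is smooth, and $\psi=2s\,\partial_\lambda s$. Put $f=y_1y_3-\lambda y_2$. At $(\mathbf 1,1)$,

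$$s=0,\qquad\partial_\lambda s=\frac{\partial_\lambda f}{|\nabla f|}=-\frac1{\sqrt3},\qquad\Delta_ys=\operatorname{div}\frac{\nabla f}{|\nabla f|}=-\frac2{3\sqrt3}.$$

Moreover, $\nabla s\cdot\nabla\partial_\lambda s=0$ because $|\nabla s|=1$. At this point, therefore, $\psi=0$, $\partial_\lambda\psi=2/3$ and $\Delta_y\psi=4/9$. Taylor's theorem and the Gaussian tail bound give, uniformly for $|x|\le1$,

$$\mathbb E\,\psi(y^{(1)},1+\sigma^2x)=\sigma^2\Big(\frac29+\frac{2x}3\Big)+O(\sigma^3).$$

**Fluctuations.** For almost every $\lambda\in[1/2,2]$, the variable $\mathcal L'(\lambda)$ has standard deviation $O(K^{-1/2})=O(\sigma^3)$. Integrating over $|\lambda-1|\le\sigma^2$ gives

$$\mathbb E\sup_{|x|\le1}\Big|\mathcal L(1+\sigma^2x)-\mathcal L(1)-\sigma^4\Big(\frac{2x}9+\frac{x^2}3\Big)\Big|=O(\sigma^5).$$

The quadratic $2x/9+x^2/3$ equals $-1/27$ at $x=-1/3$, and it is at least $-1/36$ for $|x|\le1/6$. By Markov's inequality, with probability tending to one, $\mathcal L(1-\sigma^2/3)$ is smaller than every value of $\mathcal L$ on $|\lambda-1|\le\sigma^2/6$. On that event no minimizer has $u_0v_0$ in this interval. ∎
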